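# Global Convergence of Generative Deep Linear Networks Trained with Bures–Wasserstein Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow and gradient descent for a deep linear network fitted to a covariance matrix in the Bures–Wasserstein distance. Bréchet, Papagiannouli, An and Montúfar proved exponential convergence for balanced weights that start close to the target, in networks without a bottleneck. For their smooth loss we remove all three restrictions: at any depth and widths, both methods converge exponentially to a global minimizer from almost every initialization. For the original nonsmooth loss we prove the same at depth two, and at larger depth whenever the imbalance and the step size are below a fixed threshold. For balanced weights we also find the exact worst-case rate of the flow and show that the rank cannot drop in the limit, which answers a question of those authors.

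## 1. Introduction

A linear network $W=W_N\cdots W_1$ maps standard Gaussian noise to a Gaussian with covariance $WW^\top$. Training it against a target covariance $\Sigma_0$ in the 2-Wasserstein distance gives a basic model of a Wasserstein GAN. The loss is the squared Bures–Wasserstein (BW) distance $\mathcal B^2(WW^\top,\Sigma_0)$, or its smooth version $\mathcal B^2(WW^\top+\tau I,\Sigma_0)$.

Bréchet et al. (2023), cited below as [BPAM], proved exponential convergence of gradient flow and gradient descent for this model (their Theorems 5.5 and 5.7). They assume balanced initial weights and a *modified deficiency margin* $c>0$:
$$\mathcal B(W(0)W(0)^\top,\Sigma_0)\le\sqrt{\lambda_{\min}(\Sigma_0)}-c .$$
Balanced weights form a null set. The margin requires the initial model to be better than every singular covariance, so it excludes bottlenecks and small initializations. [BPAM] ask whether the margin can be relaxed, and whether a balanced flow keeps its rank in the limit (their Section 6 and Remark 4.7).

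The obstacle is that deep networks have degenerate saddles of deficient rank, to which strict saddle theory does not apply. We use a feature of the BW loss: at such a saddle, *every* small addition of variance in the missing directions lowers the loss. This forces all trajectories to converge exponentially, even those that tend to a degenerate saddle. A dimension count then shows that only a null set of trajectories can reach a saddle that fast.

### 1.1 Contributions

- Every trajectory converges exponentially to a spectral truncation of the target. The step size bound is explicit and involves no lower bound on singular values (Theorem 5.1).
- Our main result is that the limit is a global minimizer for almost every initialization (Theorem 5.2). For the smooth loss this holds without further conditions. For the nonsmooth loss at depth at least three, it needs a bound on the imbalance.
- The balanced flow never loses rank, even in the limit. From every full-rank start it obeys an explicit bound that is sharp at all times (Theorem 5.4).
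- Gradient descent from every full-rank balanced start has an explicit iteration bound that is linear in the depth (Theorem 5.6).

### 1.2 Related works

**Optimization dynamics of deep linear networks.** The conservation of imbalance is due to Arora et al. (2018) and Du et al. (2018), and the deficiency margin to Arora et al. (2019a). For the square loss at depth at least three, Bah et al. (2022) and Nguegnang et al. (2024) prove almost sure convergence to a minimizer among matrices of some undetermined rank. Our boundedness argument follows theirs. Rates based on a spectral gap in the conserved quantities are given by Min et al. (2023), Zhang and Peyré (2026) and Al Mamun et al. (2026). We assume no such gap.

**Loss landscape and saddle points.** Lee et al. (2016) and Panageas and Piliouras (2017) prove avoidance of strict saddles. Achour et al. (2025) treat a class of non-strict saddles of smooth functions by blow-up. We adapt the classical invariant cone argument of stable manifold theory. Josz and Ouyang (2026) and Elhishi et al. (2026) compute Łojasiewicz exponents at global minimizers of the square loss. Our gradient inequality holds at saddles too.

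**Bures–Wasserstein distance.** See Bhatia et al. (2019) for background. One-sided smoothness and eigenvalue control along iterations were used for barycenters by Chewi et al. (2020) and Altschuler et al. (2021). The critical points in function space were found in [BPAM] for distinct eigenvalues. To our knowledge, their convergence theorems are still the best available for this model.

### 1.3 Notations

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Euclidean norm of a vector or a tuple of matrices is $|\cdot|$. Singular values $\sigma_i$ are ordered decreasingly. The target has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, possibly repeated, and $A=\Sigma_0^{1/2}$. Throughout, $N\ge2$ and $0\le\tau<\lambda_n$.

## 2. Linear networks and their gradient dynamics

The parameter is $\theta=(W_1,\dots,W_N)$, with $W_j\in\mathbb R^{d_j\times d_{j-1}}$ and $d_N=n$. Put $d=\min_{0\le j\le N} d_j$, $W_{j:i}=W_j\cdots W_i$ and $W=W_{N:1}$. Empty products are identities. The rank of $\theta$ means the rank of $W$. The *imbalance* is
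$$\delta(\theta)=\sum_{j<N}\|D_j\|,\qquad D_j=W_{j+1}^\top W_{j+1}-W_jW_j^\top ,$$
and $\theta$ is *balanced* if $\delta(\theta)=0$. A gradient $G$ with respect to $W$ induces the parameter gradient $g=(g_1,\dots,g_N)$, where
$$g_j=W_{N:j+1}^\top\,G\,W_{j-1:1}^\top .\tag{1}$$

**Lemma 2.1.** Let $\bar M=\max_j\|W_j\|$ and $\delta=\delta(\theta)$.

1. If $V=W_{j:i}$ has $l$ factors, then $\|VV^\top-(W_jW_j^\top)^l\|$ and $\|V^\top V-(W_i^\top W_i)^l\|$ are at most $(l-1)\delta\bar M^{2l-2}$.
2. $\bar M^2\le\max\{4N\delta,\ (2\|W\|^2)^{1/N}\}$.

All proofs are in the appendix.

## 3. Wasserstein generative linear networks

### 3.1 The Bures–Wasserstein loss

Write $\Sigma=WW^\top$, $\Sigma_\tau=\Sigma+\tau I$, $X=(A\Sigma_\tau A)^{1/2}$ and $\hat W=[W,\sqrt\tau I]$. The loss is
$$L(\theta)=\mathcal B^2(\Sigma_\tau,\Sigma_0)=\operatorname{tr}(\Sigma_\tau+\Sigma_0-2X)=\|\hat W\|_F^2+\operatorname{tr}\Sigma_0-2\|A\hat W\|_* .$$
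It is analytic if $\tau>0$. If $\tau=0$, it is analytic near parameters of rank $d$. The following definition covers all cases.

**Definition 3.1.** The set $\partial L(\theta)$ consists of the tuples (1) with $G=2(W-AO)$, where $\hat O=[O,O']$ is any subgradient of the nuclear norm at $A\hat W$. A parameter is *critical* if $0\in\partial L(\theta)$.

A *trajectory with step size $\eta>0$* is a sequence $\theta(t+\eta)=\theta(t)-\eta g(t)$, $t\in\eta\mathbb N$, with $g(t)\in\partial L(\theta(t))$. A *trajectory with step size $\eta=0$* is a locally Lipschitz curve with $\dot\theta=-g(t)$ and $g(t)\in\partial L(\theta(t))$ for almost every $t$.

For finite convex $\psi$ and smooth $\phi$, the Fréchet subdifferential of $\psi\circ\phi$ is $D\phi^\top\partial\psi$ (Rockafellar and Wets, 1998, Theorem 10.6). Hence $\partial L$ does not depend on how $L$ is written as a smooth function minus such a composition. In particular $\partial L=\{\nabla L\}$ wherever $L$ is smooth, and there trajectories are ordinary gradient descent and gradient flow. Our results hold for every choice of $g(t)$.

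**Lemma 3.2.** For every choice of $O$:

1. $\|G\|_F^2\le4L$, $\ \|W\|\le\sqrt L+\sqrt{\lambda_1}$, and $L(\theta')\le L(\theta)+\langle G,W'-W\rangle+\|W'-W\|_F^2$ for all $\theta'$.
2. If $\tau=0$, then $OW^\top A=X$ and $W^\top AO=(W^\top\Sigma_0W)^{1/2}$.
3. If $\Sigma_\tau\succ0$ and $T=AX^{-1}A$, then $G=2(I-T)W$, $\ T\Sigma_\tau T=\Sigma_0$, $\ L=\operatorname{tr}((T-I)\Sigma_\tau(T-I))$, and
$$\sqrt{\lambda_n}\,\Sigma_\tau^{-1/2}\preceq T\preceq\sqrt{\lambda_1}\,\Sigma_\tau^{-1/2}.$$

### 3.2 Step sizes

The compact sets
$$\Theta_M=\Big\{\theta:\ 8N\delta(\theta)\le M^2,\quad 2\big(\sqrt{L(\theta)}+\sqrt{\lambda_1}\big)^2\le M^{2N}\Big\}$$
exhaust the parameter space as $M\to\infty$. From now on we assume
$$\theta(0)\in\Theta_M,\qquad 0\le\eta\le\frac1{24NM^{2N-2}} .\tag{2}$$
Since $M$ is arbitrary, this restricts only the step size. We write $L_0=L(\theta(0))$ and
$$\bar\delta=\delta(\theta(0))+4\eta L_0 .$$
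When $\eta>0$, time integrals treat $g$ as constant on each step.

**Proposition 3.3.** Trajectories exist for all time and satisfy
$$\|W_j(t)\|\le M,\qquad\delta(\theta(t))\le\bar\delta,\qquad L(\theta(s))-L(\theta(t))\ge\tfrac12\int_s^t|g|^2\quad(s\le t).\tag{3}$$
For fixed $M$ and $\eta$ there is a constant $C$ such that any two trajectories satisfy
$$|\theta(0)-\theta'(0)|\le e^{Ct}|\theta(t)-\theta'(t)|.\tag{4}$$

## 4. Critical points

**Definition 4.1.** A parameter is *spectral* if $WW^\top$ belongs to
$$\mathcal C=\{(\Sigma_0-\tau I)P:\ P\text{ is an orthogonal projector commuting with }\Sigma_0\}.$$

If $P$ selects eigenvectors with indices in $J$, the loss is $\sum_{j\notin J}(\sqrt{\lambda_j}-\sqrt\tau)^2$. The loss and the rank $\operatorname{tr}P$ are continuous on the compact set $\mathcal C$ and take finitely many values. They are therefore locally constant on it.

**Theorem 4.2 (Gradient inequality).** Every critical point is spectral. Every spectral point $\theta^*$ has a neighborhood on which, for some constant $C$,
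$$L(\theta)-L(\theta^*)\le C|g|^2\qquad\text{for all }g\in\partial L(\theta).\tag{5}$$

There is no absolute value on the left. This suffices, because a trajectory approaches its limiting loss from above.

**Proposition 4.3.** The minimum of $L$ is $L_{\min}=\sum_{j>d}(\sqrt{\lambda_j}-\sqrt\tau)^2$. Every local minimizer in parameter space is global.

## 5. Convergence analysis

### 5.1 Convergence from general initial weights

**Theorem 5.1 (Every initialization).** Under (2), every trajectory converges to a critical point $\theta_\infty$. There are $C,\gamma>0$, depending on the trajectory, such that
$$|\theta(t)-\theta_\infty|\le Ce^{-\gamma t},\qquad L(\theta(t))-L(\theta_\infty)\le Ce^{-2\gamma t}.$$

**Theorem 5.2 (Global convergence).** Fix the depth, the widths and $\Sigma_0\succ0$. There is $\delta_*>0$, depending only on these data, with the following property. Fix $M$ and $\eta$ as in (2). For Lebesgue-almost every $\theta(0)\in\Theta_M$, every trajectory converges exponentially to a global minimizer of $L$, provided one of the following holds:

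1. $0<\tau<\lambda_n$;
2. $\tau=0$ and $N=2$;
3. $\tau=0$, $N\ge3$ and $\delta(\theta(0))+4\eta L_0\le\delta_*$.

**Remark 5.3.** The threshold $\delta_*$ is not explicit, but it does not depend on how close $W(0)$ is to losing rank. For small $\eta$, case 3 therefore covers almost every point of a ball around the origin. An exceptional set is unavoidable, since non-optimal critical points exist.

### 5.2 Explicit rate for gradient flow

**Theorem 5.4.** Let $\eta=0$, let $\theta(0)$ be balanced, and suppose $\sigma_r(W(0))>0$. Let $y$ solve
$$\dot y=2Ny^{3-2/N}\Big(\sqrt{\lambda_n/(y^2+\tau)}-1\Big),\qquad y(0)=\sigma_r(W(0)),$$
so that $y(t)$ tends monotonically to $\sqrt{\lambda_n-\tau}$. Then $\sigma_r(W(t))\ge y(t)$ for all $t$. In particular, if $W(0)$ has rank $d$, so does the limit. If $r=n$, then
$$L(\theta(t))\le L_0\exp\Big(-4N\int_0^t\frac{y(s)^{4-2/N}}{y(s)^2+\tau}\,ds\Big).\tag{6}$$
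For each $y(0)\in(0,\sqrt{\lambda_n-\tau})$, some balanced initialization gives equality in (6) at all times.

**Remark 5.5.** The rank statement answers the question in Remark 4.7 of [BPAM]. If $\tau=0$ and their margin condition holds, then $y\ge c$, and (6) gives a decay exponent of at least $4Nc^{2-2/N}$. The exponent in their Remark 5.6 is at most $Nc^{2-2/N}/n^2$.

### 5.3 Explicit rate for gradient descent

**Theorem 5.6.** Let $\tau=0$, $d=n$ and $\kappa=\lambda_1/\lambda_n$. Suppose that $c=\min\{\sigma_n(W(0)),\frac12\sqrt{\lambda_n}\}$ is positive. Assume (2) with $\eta>0$, and
$$\delta(\theta(0))+4\eta L_0\le\frac{c^2}{64\sqrt\kappa\,N^2M^{2N-2}} .\tag{7}$$
Then, for all $k$,
$$\sigma_n(W(k\eta))\ge\frac c2,\qquad L(\theta(k\eta))\le\Big(1-\frac{\eta Nc^{2-2/N}}{64}\Big)^kL_0 .$$

**Remark 5.7.** Put $B=\sqrt{L_0}+\sqrt{\lambda_1}$. With $M^{2N}=2B^2$ and the largest permitted step, every full-rank balanced initialization reaches loss $\epsilon$ in
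$$O\Big(\frac{B^2}{c^2}\Big(1+\frac{N\sqrt\kappa L_0}{c^2}\Big)\log\frac{L_0}\epsilon\Big)$$
steps. Theorem 5.7 of [BPAM] needs $L_0<\lambda_n$, and its step size is exponentially small in $N$ when the margin is below $\sqrt2$.

## 6. Conclusion

The deficiency margin and the absence of bottlenecks are unnecessary for training linear generators with the BW loss. Balancedness is unnecessary too, for the smooth loss at any depth and for the original loss at depth two. One case remains open: $\tau=0$, $N\ge3$ and $\bar\delta>\delta_*$. There Theorem 5.1 gives exponential convergence to a spectral point, but we have not proved that this point is almost always optimal.

## References

- P.-A. Absil, R. Mahony, B. Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.
- E. M. Achour, U. Hryniewicz, M. Westdickenberg (2025). Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268.
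- S. M. A. Al Mamun, Z. R. Prapti, M. R. Ameen (2026). What layer imbalances guarantee in deep linear networks. arXiv:2612.47420.
- J. Altschuler, S. Chewi, P. Gerber, A. Stromme (2021). Averaging on the Bures–Wasserstein manifold. *NeurIPS*.
- S. Arora, N. Cohen, E. Hazan (2018). On the optimization of deep networks. *ICML*.
- S. Arora, N. Cohen, N. Golowich, W. Hu (2019a). A convergence analysis of gradient descent for deep linear neural networks. *ICLR*.
- S. Arora, N. Cohen, W. Hu, Y. Luo (2019b). Implicit regularization in deep matrix factorization. *NeurIPS*.
- B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg (2022). Learning deep linear neural networks. *Inf. Inference* 11.
- R. Bhatia, T. Jain, Y. Lim (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37.
- [BPAM] P. Bréchet, K. Papagiannouli, J. An, G. Montúfar (2023). Critical points and convergence analysis of generative deep linear networks trained with Bures–Wasserstein loss. *ICML*; arXiv:2303.03027.
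- S. Chewi, T. Maunu, P. Rigollet, A. Stromme (2020). Gradient descent algorithms for Bures–Wasserstein barycenters. *COLT*.
- S. Du, W. Hu, J. Lee (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- A. Elhishi, C. Roux, A. d'Aspremont (2026). Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289.
- A. F. Filippov (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.
- C. Josz, W. Ouyang (2026). Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht (2016). Gradient descent converges to minimizers. arXiv:1602.04915.
- H. Min, R. Vidal, E. Mallada (2023). On the convergence of gradient flow on multi-layer linear models. *ICML*.
- G. M. Nguegnang, H. Rauhut, U. Terstiege (2024). Convergence of gradient descent for learning linear neural networks. *Adv. Contin. Discrete Models* 2024:23.
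- I. Panageas, G. Piliouras (2017). Gradient descent only converges to minimizers. *ITCS*.
- R. T. Rockafellar, R. Wets (1998). *Variational Analysis*. Springer.
- G. A. Watson (1992). Characterization of the subdifferential of some matrix norms. *Linear Algebra Appl.* 170.
- S. Zhang, G. Peyré (2026). Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

# Appendix

Appendix A compares the results. Appendices B and C prove the statements of Sections 2 and 3. Appendices D and E prove those of Sections 4 and 5.

## A. Summary of the results

Each row gives exponential convergence to a global minimizer.

| Result | Loss | Method | Widths | Initialization |
|---|---|---|---|---|
| [BPAM] | both | flow, descent | $d=n$ | balanced, with margin |
| Theorem 5.2(1) | $\tau>0$ | flow, descent | any | almost every |
| Theorem 5.2(2) | $\tau=0$, $N=2$ | flow, descent | any | almost every |
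| Theorem 5.2(3) | $\tau=0$, $N\ge3$ | flow, descent | any | almost every with $\bar\delta\le\delta_*$ |
| Theorem 5.4 | both | flow | $d=n$ | every balanced one of full rank |
| Theorem 5.6 | $\tau=0$ | descent | $d=n$ | every one of full rank satisfying (7) |

## B. Properties of the Bures–Wasserstein loss

**Proof of Lemma 3.2.** Let $A\hat W=USV^\top$ be a compact SVD. The subgradients of the nuclear norm are the matrices $\hat O=UV^\top+O_\perp$ with $U^\top O_\perp=0$, $O_\perp V=0$ and $\|O_\perp\|\le1$ (Watson, 1992). This gives part 2.

Since $\|\hat O\|\le1$ and $\langle\hat O,A\hat W\rangle=\|A\hat W\|_*$, we have $\|\hat W-A\hat O\|_F^2\le L$, with equality if $\hat O\hat O^\top=I$. The first two bounds of part 1 follow. The third follows from $\|A\hat W'\|_*\ge\langle\hat O,A\hat W'\rangle$.

If $\Sigma_\tau\succ0$, then $U$ is square. So $\hat O=X^{-1}A\hat W$, $\hat O\hat O^\top=I$ and $A\hat O=T\hat W$, which gives the identities in part 3. Finally, $\Sigma_\tau^{1/2}T\Sigma_\tau^{1/2}$ is the square root of $\Sigma_\tau^{1/2}\Sigma_0\Sigma_\tau^{1/2}$, and the latter lies between $\lambda_n\Sigma_\tau$ and $\lambda_1\Sigma_\tau$. Operator monotonicity of the square root gives the bounds on $T$. ∎

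## C. General results for linear networks

**Proof of Lemma 2.1.** We have $(W_jW_j^\top)^l=W_j(W_j^\top W_j)^{l-1}W_j^\top$ and
$$\|(W_j^\top W_j)^{l-1}-(W_{j-1}W_{j-1}^\top)^{l-1}\|\le(l-1)\bar M^{2l-4}\|D_{j-1}\|.$$
For fixed $i$, the first error in part 1 therefore satisfies $e_1=0$ and $e_l\le\bar M^2e_{l-1}+(l-1)\bar M^{2l-2}\|D_{j-1}\|$. Summing proves the first bound. Transposing the network proves the second.

For part 2, note that $\|W_N\|^2\ge\bar M^2-\delta$. If $\bar M^2>4N\delta$, then part 1 and Bernoulli's inequality give
$$\|W\|^2\ge(\bar M^2-\delta)^N-(N-1)\delta\bar M^{2N-2}\ge\bar M^{2N}/2.\qquad∎$$

**Proof of Proposition 3.3.** Suppose that $\theta$ and $\theta+h$ have layer norms at most $(1+1/N)M$, and that $L(\theta)\le M^{2N}$. Along the segment joining them, the first and second derivatives of $W$ have Frobenius norms at most $e\sqrt NM^{N-1}|h|$ and $eNM^{N-2}|h|^2$. Since $\|G\|_F\le2M^N$ and $e^2+e<11$, Lemma 3.2(1) gives
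$$L(\theta+h)\le L(\theta)+\langle g,h\rangle+\tfrac\beta2|h|^2,\qquad\beta=22NM^{2N-2}.\tag{8}$$
Note that $\eta\beta\le11/12$. Also, (1) implies $W_{j+1}^\top g_{j+1}=g_jW_j^\top$.

*Flow.* The map $\partial L$ is locally bounded, with closed graph and nonempty convex values. For such differential inclusions, solutions exist locally and extend as long as they stay bounded, and locally uniform limits of solutions are solutions (Filippov, 1988, §7).

By Lemma 3.2(1), $L(\theta+h)\le L(\theta)+\langle g,h\rangle+O(|h|^2)$. Applying this to time increments of both signs gives $\frac d{dt}L=-|g|^2$ almost everywhere. The identity following (8) gives $\dot D_j=0$. Lemmas 2.1(2) and 3.2(1) now bound all layers by $M$.

*Descent.* Assume (3) up to the current iterate. Then $\|\eta g_j\|\le2\eta M^{2N-1}\le M/N$. By (8), the next step lowers the loss by at least $\eta|g|^2/2$. It changes $D_j$ by $\eta^2(g_{j+1}^\top g_{j+1}-g_jg_j^\top)$. The new imbalance is thus at most
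$$\delta(\theta(0))+2\eta\int|g|^2\le\bar\delta\le\frac{M^2}{8N}+\frac{M^2}{12N}\le\frac{M^2}{4N}.$$
Lemma 2.1(2) closes the induction.

Adding (8) in both directions gives $\langle g-g',\theta-\theta'\rangle\le\beta|\theta-\theta'|^2$. So the distance between two trajectories is at least $e^{-\beta t}$, respectively $(1-\eta\beta)^{t/\eta}$, times their initial distance. This proves (4). ∎

## D. Proofs of Section 4

Put $Y=\Sigma$ if $\tau>0$, and $Y=X$ if $\tau=0$. The matrix $Y\succeq0$ depends continuously on $W$ and has the same rank. Moreover, $Y\in\mathcal C$ if and only if $\Sigma\in\mathcal C$, and then $Y=\Sigma$.

By Lemma 3.2, we can write $L=\ell(Y)$ and $-\frac12GW^\top=\rho(Y)$, where $\ell$ and $\rho$ are smooth on a neighborhood of the positive semidefinite cone. Explicitly,
$$\begin{aligned}\tau>0:&\quad\rho(Y)=(T-I)Y,&&\nabla\ell(Y)=I-T;\\ \tau=0:&\quad\rho(Y)=A^{-1}(\Sigma_0-Y)YA^{-1},&&\ell(Y)=\operatorname{tr}(\Sigma_0^{-1}Y^2-2Y+\Sigma_0).\end{aligned}$$
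Since $GW^\top=g_NW_N^\top$,
$$2\|\rho(Y)\|_F\le\|W_N\|\,|g|.\tag{9}$$

**Proof of Theorem 4.2.**

*Step 1: an error bound at fixed rank.* Let $Y$ range over a compact set of positive semidefinite matrices of rank exactly $r$, so that the pseudoinverse $Y^+$ is bounded. Let $P=YY^+$ and $\varepsilon=\|\rho(Y)\|_F$.

If $\tau=0$, then $(\Sigma_0-Y)P=A\rho(Y)AY^+=O(\varepsilon)$. If $\tau>0$, then $TP=P+O(\varepsilon)$, and so
$$\Sigma_0P=T\Sigma_\tau TP=TP\Sigma_\tau+O(\varepsilon)=Y+\tau P+O(\varepsilon).$$
In both cases $(\Sigma_0-\tau I)P=Y+O(\varepsilon)$. Transposing gives $\Sigma_0P-P\Sigma_0=O(\varepsilon)$.

The blocks of $P$ between distinct eigenspaces of $\Sigma_0$ are therefore $O(\varepsilon)$. Delete them, and round the eigenvalues of the resulting matrix to $0$ or $1$. By Weyl's inequality, this gives a projector $P'=P+O(\varepsilon)$ commuting with $\Sigma_0$. Hence
$$\operatorname{dist}(Y,\mathcal C)\le C\|\rho(Y)\|_F.\tag{10}$$
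Together with (9), this shows that critical points are spectral.

*Step 2: added variance lowers the loss.* At $Y'=(\Sigma_0-\tau I)P'\in\mathcal C$ we have $\nabla\ell(Y')=-\Gamma(I-P')$. Here $\Gamma=2I$ if $\tau=0$, and $\Gamma=\tau^{-1/2}A-I$ if $\tau>0$. In both cases $\Gamma$ commutes with $P'$, and $\Gamma\succeq aI$ for some $a>0$. Taylor's formula gives, for bounded $Y\succeq0$,
$$\ell(Y)\le\ell(Y')-a\operatorname{tr}((I-P')Y)+C\|Y-Y'\|_F^2.\tag{11}$$

*Step 3.* Let $Y^*\in\mathcal C$ have rank $r$, and let $Y\succeq0$ be close to it. Write $Y=Y_r+Y_\perp$, where $Y_r$ keeps the $r$ largest eigenvalues. Apply (10) to $Y_r$. Since $\rho$ is locally Lipschitz, we obtain $Y'\in\mathcal C$ with
$$\|Y-Y'\|_F\le C(\|\rho(Y)\|_F+\operatorname{tr}Y_\perp).$$
As $Y'$ is close to $Y^*$, it has the same rank and loss. Ky Fan's minimum principle gives $\operatorname{tr}((I-P')Y)\ge\operatorname{tr}Y_\perp$. By (11),
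$$\ell(Y)-\ell(Y^*)\le-a\operatorname{tr}Y_\perp+C(\operatorname{tr}Y_\perp)^2+C\|\rho(Y)\|_F^2 .$$
Near $Y^*$ the first two terms have a nonpositive sum. Now (9) gives (5). ∎

**Proof of Proposition 4.3.** The loss is coercive in $W$, so it attains its minimum on the closed set of matrices of rank at most $d$. By Lemma 3.2(1), local minimizers are critical, and hence spectral. Comparing the values on $\mathcal C$ gives $L_{\min}$.

Let $\theta^*$ be a non-optimal spectral point, with covariance $\Sigma^*$, projector $P^*$ and rank $r$. We find nearby points with smaller loss.

Suppose $r<d$. Parameters of rank $d$ are dense, so take one close to $\theta^*$. Split its covariance as $\Sigma_r+\Sigma_\perp$, where $\Sigma_r$ keeps the $r$ largest eigenvalues and has range projector $P$. Choose an orthogonal $U$ close to $I$ with $UPU^\top=P^*$. Multiply $W_N$ on the left by
$$(\Sigma^*+I-P^*)^{1/2}\,U\,(\Sigma_r+I-P)^{-1/2},$$
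which is close to $I$. The covariance becomes $\Sigma^*+U\Sigma_\perp U^\top$. For either definition of $Y$, the difference $Y-Y^*$ is then small, nonzero, positive semidefinite and supported on $\ker P^*$. By (11), the loss is smaller than $L(\theta^*)$.

Suppose $r=d$. Then some selected eigenvalue $\lambda_i$ is smaller than an unselected eigenvalue $\lambda_j$. Rotate the output of $W_N$ through an angle $\alpha$ in the plane of the two eigenvectors. This preserves $\operatorname{tr}\Sigma$ and changes only one $2\times2$ block $K$ of $A\Sigma_\tau A$. The determinant of $K$ is unchanged, and its trace grows by $(\lambda_i-\tau)(\lambda_j-\lambda_i)\sin^2\alpha$. Since $\operatorname{tr}K^{1/2}=(\operatorname{tr}K+2\sqrt{\det K})^{1/2}$, the loss decreases. ∎

## E. Proofs of Section 5

### E.1 Exponential convergence

**Proof of Theorem 5.1.** We use Łojasiewicz's length argument (see Absil et al., 2005). By (3), there are times $t_k\to\infty$ with $g(t_k)\to0$ and $\theta(t_k)\to\theta^*$. The point $\theta^*$ is critical, and $E(t)=L(\theta(t))-L(\theta^*)$ decreases to $0$. If $E$ reaches $0$, the trajectory stops moving, so assume $E>0$.

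Suppose the trajectory lies in the neighborhood from Theorem 4.2 at all times in $[s,t)$. By (3) and (5), $E$ decreases at rate at least $E/(2C)$, and $\sqrt E$ decreases at rate at least $|g|^2/(4\sqrt E)\ge|g|/(4\sqrt C)$. Therefore
$$E(t)\le e^{-(t-s)/(2C)}E(s),\qquad\int_s^t|g|\le4\sqrt{CE(s)}.\tag{12}$$
For $s=t_k$ with $k$ large, the second bound prevents any exit from the neighborhood. Both claims now follow from (12). ∎

### E.2 The loss near a saddle

We consider two types of points $\theta^\circ$:

- **Type A:** a critical point that is not a global minimizer, near which $L$ is analytic.
- **Type B:** for $\tau=0$ and $N\ge3$, a balanced spectral point of rank $r<d$.

**Lemma E.1.** Near a point of either type, $L=f-\Psi\circ Z$, where $f$ is analytic and $\nabla f(\theta^\circ)=0$. Put $H=\nabla^2f(\theta^\circ)$.

1. For type A, the term $\Psi\circ Z$ is absent. For type B, $Z=(Z_1,\dots,Z_N)$ is an analytic submersion with $Z(\theta^\circ)=0$, and
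$$\Psi(Z)=2\|Z_N\cdots Z_1\|_*,\qquad\operatorname{range}DZ(\theta^\circ)^\top\subseteq\ker H,\qquad H\preceq2N\lambda_1^{1-1/N}I.$$
2. Let $k$ be the number of nonpositive eigenvalues of $H$. Then $k\ge1$, and the critical points of $L$ near $\theta^\circ$ form a set of Hausdorff dimension at most $k-1$.

*Proof of part 1.* Only type B needs an argument. At $\theta^\circ$, balancedness gives $r$-dimensional subspaces $V_j\subseteq\mathbb R^{d_j}$ such that $W_j$ maps $V_{j-1}$ onto $V_j$ and vanishes on $V_{j-1}^\perp$.

Near $\theta^\circ$, let $\Xi$ be the best rank-$r$ approximation of $AW$. By the gap in the singular values, $\Xi$, $\Xi^+$ and $\|\Xi\|_*$ are analytic in $W$. Set
$$f=\|W\|_F^2+\operatorname{tr}\Sigma_0-2\|\Xi\|_*,\qquad Q_j=I-W_{j:1}\Xi^+AW_{N:j+1}.$$
Since $\Xi^+AW\Xi^+=\Xi^+$, each $Q_j$ is idempotent, and its trace shows that its rank is $d_j-r$. Moreover $Q_jW_j=W_jQ_{j-1}$, and $Q_0$ is the orthogonal projector onto $\ker\Xi$. At $\theta^\circ$, for $j<N$, $Q_j$ is the orthogonal projector onto $V_j^\perp$.

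For $0<j<N$, let the columns of $E_j$ be an analytic basis of the range of $Q_j$. Put $F_j=E_j^+Q_j$, so that $Q_j=E_jF_j$. Let $E_0$ and $U$ be analytic orthonormal bases of $\ker\Xi$ and $\ker\Xi^\top$, and put $F_N=U^\top A$. Define $Z_j=F_jW_jE_{j-1}$. The relations $Q_jW_j=W_jQ_{j-1}$ give
$$Z_N\cdots Z_1=U^\top AWE_0 .$$
The singular values of this matrix are those of $AW$ after the first $r$. Hence $L=f-\Psi\circ Z$.

At $\theta^\circ$, the rows of $F_j$ and the columns of $E_j$ are bases of $V_j^\perp$. Thus $Z=0$, and $DZ[h]=(F_jh_jE_{j-1})_j$ is surjective. If $h\in\operatorname{range}DZ^\top$, then $h_j$ vanishes on $V_{j-1}$ and takes values in $V_j^\perp$. It follows that $DW[h]=\sum_jW_{N:j+1}h_jW_{j-1:1}=0$.

At a spectral point of rank $r$, the polar factor of $AW$ is $X^+AW=A^{-1}W$. So $\nabla_Wf=2(W-AA^{-1}W)=0$ there. Consequently $\nabla f(\theta^\circ)=0$ and $H=DW^\top(\nabla_W^2f)DW$, which proves the kernel inclusion. The sum of the $r$ largest singular values is convex, so $\nabla_W^2f\preceq2I$. As $\|W_j\|^{2N}\le\lambda_1$ at $\theta^\circ$, the bound on $H$ follows.

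*Proof of part 2.* By the implicit function theorem, $\mathcal N=\{\theta:\nabla f(\theta)\in\ker H\}$ is, near $\theta^\circ$, a connected analytic manifold tangent to $\ker H$. Nearby critical points of $L$ are spectral, with the same rank and loss as $\theta^\circ$. They satisfy $\nabla f=0$, so they lie on $\mathcal N$.

The zero set of a nonzero analytic function on $\mathcal N$ is covered by countably many hypersurfaces. Its Hausdorff dimension is thus at most $\dim\mathcal N-1$. There are three cases.

- *Type A, and $H$ has a negative eigenvalue.* Then $\dim\mathcal N\le k-1$.
- *Type A, and $H\succeq0$.* Then $f$ is locally strictly convex along translates of $\operatorname{range}H$, with minima on $\mathcal N$. By Proposition 4.3, $\theta^\circ$ is not a local minimizer. So $f-f(\theta^\circ)$ is not identically zero on $\mathcal N$, but it vanishes at the critical points.
- *Type B.* By part 1, $Z|_{\mathcal N}$ is a submersion. Since every $d_j-r\ge1$, the product $Z_N\cdots Z_1$ is not identically zero on $\mathcal N$. It vanishes at the critical points, which have rank $r$.

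In the last two cases $1\le\dim\mathcal N\le k$, and the claim follows. ∎

### E.3 Avoidance of saddles

**Lemma E.2.** Each point $\theta^\circ$ of type A or B is the center of an open ball $\mathcal U$, independent of $M$ and $\eta$, with the following property. If (2) holds and $\eta H\preceq I$, then the points of $\Theta_M$ from which some trajectory converges to a point of $\mathcal U$ form a null set.

*Proof.* Let $\mathcal U$ have a small radius $\varepsilon$. The constants below do not depend on $\varepsilon$, $M$ or $\eta$; note that (2) bounds $\eta$ in terms of $N$ and $\lambda_1$. Let $\mathcal E$ be the sum of the positive eigenspaces of $H$, so that $\dim\mathcal E^\perp=k$. Let $\mu$ be the smallest positive eigenvalue of $H$. If $\mathcal E=\{0\}$, the quantity $s$ below vanishes, and only the estimates for $u$ are needed.

Consider two trajectories that remain in $\overline{\mathcal U}$ from a time $t_0$ on, and shift time so that $t_0=0$. Their limits are critical points with loss $L(\theta^\circ)$. By (12), with the constant of (5) at $\theta^\circ$, both satisfy
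$$|\theta(t)-\theta_\infty|\le Ce^{-\gamma t},\tag{13}$$
where $\gamma>0$ depends only on $\theta^\circ$.

*Step 1: the difference of the gradients.* Put $\Delta=\theta-\theta'$. For type B, we have $g=\nabla f-DZ^\top\xi$, where $\xi$ is the gradient of an active polynomial in
$$\Psi=\max_{\|O\|\le1}2\langle O,Z_N\cdots Z_1\rangle .$$
Since $N\ge3$, these polynomials have gradients and Hessians of size $O(\varepsilon)$. Set
$$J=\int_0^1DZ(\theta'+x\Delta)\,dx,\qquad w=J^\top(\xi-\xi').$$
Then $J\Delta=Z(\theta)-Z(\theta')$. Adding the Taylor inequalities of the two active polynomials gives $\langle\xi-\xi',J\Delta\rangle\ge-C\varepsilon|\Delta|^2$. Both $DZ(\theta)$ and $DZ(\theta')$ differ from $J$ by $O(|\Delta|)$. Hence
$$g-g'=H\Delta-w+O(\varepsilon|\Delta|),\qquad\langle w,\Delta\rangle\ge-C\varepsilon|\Delta|^2,\qquad|g|+|g'|\le C\varepsilon.\tag{14}$$
For type A, (14) holds with $w=0$.

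The vector $w$ need not be $O(|\Delta|)$, so we use a projector that annihilates it. Let $\Pi^\circ$ be the orthogonal projector onto $\mathcal E$. For type A, put $\Pi=\Pi^\circ$. For type B, let $\Pi$ be the orthogonal projector onto $(I-J^\top(JJ^\top)^{-1}J)\mathcal E$. This is a smooth function of $(\theta,\theta')$. By Lemma E.1(1), it equals $\Pi^\circ$ at $(\theta^\circ,\theta^\circ)$. Thus
$$\Pi w=0,\qquad\Pi=\Pi^\circ+O(\varepsilon),\qquad\|\Pi(t)-\Pi(t')\|\le C\varepsilon|t-t'|.\tag{15}$$

*Step 2: an invariant cone.* We claim that, for small $\varepsilon$,
$$\Delta(0)\in\mathcal E^\perp\quad\Longrightarrow\quad|\Delta(t)|\ge\tfrac12e^{-C\varepsilon t}|\Delta(0)|.\tag{16}$$
Put $s=|\Pi\Delta|$ and $u=|(I-\Pi)\Delta|$. Initially $s\le C\varepsilon|\Delta|$. We use $(I-\Pi^\circ)H\preceq0$ and $\langle(I-\Pi)\Delta,w\rangle=\langle\Delta,w\rangle$.

For the flow, (14) and (15) give
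$$(s^2)'\le-2\mu s^2+C\varepsilon|\Delta|^2,\qquad(u^2)'\ge-C\varepsilon|\Delta|^2.$$
If $2C\varepsilon\le\mu$, then $(u^2-s^2)'\ge-2C\varepsilon(u^2-s^2)$. This proves (16).

For descent, the next difference is $\Delta^+=(I-\eta H)\Delta+\eta w+O(\eta\varepsilon|\Delta|)$. Put $\tilde s=|\Pi\Delta^+|$ and $\tilde u=|(I-\Pi)\Delta^+|$, with $\Pi$ taken at the current step. We have $\Pi H=\Pi H\Pi+O(\varepsilon)$. On the range of $\Pi$, the eigenvalues of $\Pi H\Pi$ lie in $[\mu/2,1/\eta]$. Therefore
$$\tilde s\le(1-\eta\mu/2)s+C\eta\varepsilon|\Delta|,\qquad u\tilde u\ge\langle(I-\Pi)\Delta,\Delta^+\rangle\ge u^2-C\eta\varepsilon|\Delta|^2.$$
If $s\le u$ and $\varepsilon$ is small, it follows that $\tilde u\ge(1-C\eta\varepsilon)u$ and $\tilde s\le(1-\eta\mu/4)\tilde u$. Updating $\Pi$ changes each of $\tilde s$ and $\tilde u$ by at most $C\eta\varepsilon|\Delta^+|\le2C\eta\varepsilon\tilde u$. So $s\le u$ persists, and each step multiplies $u$ by at least $1-C\eta\varepsilon$. This proves (16).

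*Step 3: counting dimensions.* Suppose $\Delta(0)\in\mathcal E^\perp$, and let $p=|\theta_\infty-\theta'_\infty|<1$. By (13) and (16),
$$|\Delta(0)|\le Ce^{C\varepsilon t}(p+e^{-\gamma t})\qquad\text{for all }t.$$
Take the first time $t\ge\gamma^{-1}\log(1/p)$, or let $t\to\infty$ if $p=0$. This gives
$$|\Delta(0)|\le Cp^\alpha,\qquad\alpha=1-C\varepsilon/\gamma.$$
Fix $\varepsilon$ so small that $\alpha>(k-1)/k$.

Return to the original time. Let $\mathcal S$ be the set of positions at time $t_0$ of trajectories from $\Theta_M$ that stay in $\overline{\mathcal U}$ from $t_0$ on. The trajectories from $\Theta_M$ form a compact set for locally uniform convergence, so $\mathcal S$ is compact.

We have shown that the intersection of $\mathcal S$ with any translate of $\mathcal E^\perp$ is an $\alpha$-Hölder image of a set of nearby critical points. By Lemma E.1(2), its Hausdorff dimension is at most $(k-1)/\alpha<k$. By Fubini's theorem, $\mathcal S$ is null. By (4), the corresponding initial points form a Lipschitz image of $\mathcal S$, which is also null. A countable union over $t_0\to\infty$ completes the proof. ∎

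### E.4 Proof of global convergence

**Proof of Theorem 5.2.** By Theorem 5.1, it remains to exclude non-optimal limits.

*Limits of type A.* At such a limit, (8) gives $H\preceq\beta I$, so Lemma E.2 applies. Countably many of its balls cover all these limits. They are therefore reached only from a null set. This proves case 1. For $\tau=0$, it excludes non-optimal limits of rank $d$, and only limits of smaller rank remain.

*Case 3.* The set $\mathcal K$ of spectral points with rank less than $d$ and $\delta\le1$ is compact, by Lemma 2.1(2). Its balanced points are of type B. Cover them by finitely many balls from Lemma E.2. On the compact part of $\mathcal K$ outside these balls, $\delta$ is bounded away from zero. Hence there is $\delta_*\in(0,1]$ such that the balls cover $\mathcal K\cap\{\delta\le\delta_*\}$. This choice is independent of $M$ and $\eta$.

If $\bar\delta\le\delta_*$, then by (3) any limit of rank less than $d$ lies in one of these balls. The condition $\eta H\preceq I$ follows from Lemma E.1(1) and (2). Lemma E.2 finishes this case.

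*Case 2.* We first show that the first layer cannot lose rank in the limit. Let $O_0=X^+AW$ be the polar factor of $AW$. It is a partial isometry with the same row space as $W$, and it is a valid choice of $O$. For any choice of $O$,
$$W^\top AO=O_0^\top XO_0,\qquad W^\top W=O_0^\top X\Sigma_0^{-1}XO_0\preceq\|A^{-1}XA^{-1}\|\;O_0^\top XO_0 .$$
At the limit, $A^{-1}XA^{-1}$ is an orthogonal projector. The matrix square root is $\frac12$-Hölder, so Theorem 5.1 gives $\|A^{-1}XA^{-1}\|\le1+\zeta(t)$ with $\zeta(t)=Ce^{-\gamma t/2}$. For $R=W_1^\top W_1$ it follows that
$$-(W_1^\top g_1+g_1^\top W_1)=4(W^\top AO-W^\top W)\succeq-4\zeta W^\top W\succeq-4M^2\zeta R .$$
Thus $\dot R\succeq-4M^2\zeta R$ for the flow, and $R(t+\eta)\succeq(1-4\eta M^2\zeta(t))R(t)$ for descent. Since $\zeta$ decays exponentially, $R(\infty)\succeq R(t)/2$ for all large $t$. For such $t$, the rows of $W(t)$ lie in the row space $\mathcal V$ of $W_1(\infty)$.

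Next, the parameters of rank less than $d$ form a null set. For descent, (4) shows that all iterates have rank $d$ for almost every initial point. For the flow, (4) and the bound on the speed make $(\theta(t),t)\mapsto(\theta(0),t)$ Lipschitz on bounded time intervals. By Fubini's theorem, for almost every initial point, every trajectory has rank $d$ at almost all times.

For these initial points, (3) gives times $t_k\to\infty$ at which the rank is $d$ and $g(t_k)\to0$. There $L$ is smooth, so $g_2=2(W-AO_0)W_1^\top$. Along a subsequence, $O_0$ tends to a partial isometry $O_\infty$ of rank $d$ with rows in $\mathcal V$. The rows of $W(\infty)-AO_\infty$ lie in $\mathcal V$. They are also orthogonal to $\mathcal V$, because $g_2(t_k)\to0$. So $W(\infty)=AO_\infty$ has rank $d$. ∎

### E.5 Proof of the gradient flow rate

**Proof of Theorem 5.4.** We follow the singular values, as in Arora et al. (2019b). Balancedness is preserved. So $R=W_NW_N^\top$ satisfies $R^N=\Sigma$ and $\dot R=-(GW^\top+WG^\top)$.

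Put $s=\sigma_r(W)$, and work on an interval where $s>0$. The $r$-th eigenvalue $s^{2/N}$ of $R$ is locally Lipschitz. At almost every time, its derivative is an eigenvalue of the compression of $\dot R$ to the corresponding eigenspace. It thus equals $u^\top\dot Ru$ for a unit vector $u$ with $\Sigma u=s^2u$. With $v=W^\top u/s$,
$$\frac d{dt}s^{2/N}=4\big(v^\top W^\top AOv-s^2\big)\ge4s^2\Big(\sqrt{\lambda_n/(s^2+\tau)}-1\Big).$$
For $\tau>0$, the inequality follows from $W^\top AO=W^\top TW$ and Lemma 3.2(3). For $\tau=0$, it follows from $(W^\top\Sigma_0W)^{1/2}\succeq\sqrt{\lambda_n}(W^\top W)^{1/2}$. Comparison with the scalar equation gives $s\ge y$. In particular $s$ never reaches zero.

Now let $r=n$. The rows of $G=2(I-T)W$ lie in the row space of $W$. Lemma 2.1(1) with $\delta=0$ gives $\|g_j\|_F^2\ge s^{2-2/N}\|G\|_F^2$ for each $j$. Since $\Sigma\succeq\frac{s^2}{s^2+\tau}\Sigma_\tau$, Lemma 3.2(3) gives $\|G\|_F^2\ge\frac{4s^2}{s^2+\tau}L$. Hence
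$$\dot L\le-4N\frac{s^{4-2/N}}{s^2+\tau}L .$$
The fraction increases with $s$, which proves (6).

For equality, work in an eigenbasis of $\Sigma_0$. Take all layers rectangular diagonal, with entries $(\lambda_i-\tau)^{1/(2N)}$ for $i<n$, entry $y(0)^{1/N}$ for $i=n$, and zeros elsewhere. Only the $n$-th entries move, and each estimate above is an equality. ∎

### E.6 Proof of the gradient descent rate

**Proof of Theorem 5.6.** We have $c\le M^N$ and $N\ge2$. By (3) and (7), the errors in Lemma 2.1(1), for products of length $l$, are at every iterate at most
$$\frac{c^{2l/N}}{128\sqrt\kappa}.\tag{17}$$

*Step 1: a barrier for the last layer.* Define $b>0$ by $b^{2N}=c^2/2$, and put
$$\Phi=\sum_{i=1}^n\big(b-\sigma_i(W_N)\big)_+^2 .$$
By (17), $\Phi(0)=0$. We prove by induction that $\Phi(t)\le\eta\int_0^t|g|^2$.

If this holds at the current iterate, then $\Phi\le2\eta L_0\le b^2/(64N^2)$, by (3), (7) and $b\le M$. Hence
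$$\sigma_n(W_N)^{2N}\ge b^{2N}\Big(1-\frac1{8N}\Big)^{2N}\ge\frac{3c^2}8.$$
With (17), this gives
$$\sigma_n(W_{N:N-l+1})^2\ge c^{2l/N}/4\qquad(0\le l\le N).\tag{18}$$
In particular $\sigma_n(W)\ge c/2$, and so $\|T\|\le2\sqrt{\lambda_1}/c$.

Let $(\sigma_i,u_i,v_i)$ be a singular triple of $W_N$ with $\sigma_i<b$, and write $a=\sqrt{\lambda_n}$. By (17),
$$|\Sigma u_i-\sigma_i^{2N}u_i|\le\frac{c^2}{128\sqrt\kappa},\qquad u_i^\top\Sigma u_i\le\frac{9c^2}{16}.$$
Lemma 3.2(3) and Jensen's inequality give $u_i^\top Tu_i\ge4a/(3c)$. Since $c\le a/2$,
$$-\frac{\sigma_i}2\,u_i^\top g_Nv_i=u_i^\top(T-I)\Sigma u_i\ge\frac{ac}2-\frac{ac}{64}-\frac{9c^2}{16}>0 .$$

All singular values of $\bar W=W_N+\sum_i(b-\sigma_i)_+u_iv_i^\top$ are at least $b$. Singular values are $1$-Lipschitz from the Frobenius norm to the Euclidean norm, so
$$\Phi(t+\eta)\le\|W_N-\eta g_N-\bar W\|_F^2=\Phi(t)+2\eta\sum_i(b-\sigma_i)_+\,u_i^\top g_Nv_i+\eta^2\|g_N\|_F^2 .$$
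The middle term is nonpositive. This closes the induction, and (18) holds at all iterates.

*Step 2: a lower bound on the gradient.* Let $w$ be a unit vector in the row space of $W$, and let $R=W_1^\top W_1$. By (17) and (18),
$$R^N\succeq\frac{c^2}4ww^\top-\frac{c^2}{128}I.$$
Let $w_0$ be the projection of $w$ onto the eigenspaces of $R^N$ with eigenvalues below $c^2/16$. Testing the inequality on $w_0$ gives $|w_0|^2\le9/32<1/3$. Using (17) again,
$$|W_{l:1}w|^2\ge\frac23\Big(\frac{c^2}{16}\Big)^{l/N}-\frac{c^{2l/N}}{128}\ge\frac{c^{2l/N}}{32}.$$

By Lemma 3.2(3), the rows of $G$ lie in the row space of $W$, and $\|G\|_F^2=4L$. Combining the last bound with (1) and (18) gives $\|g_j\|_F^2\ge c^{2-2/N}L/32$ for every $j$. Sum over $j$ and apply (3) to obtain the stated contraction. ∎
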